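# SUPERLINEAR DUAL BARRIER-PROJECTION METHODS WITH A LOGARITHMIC TRANSFORMATION

Claude

*Autonomous unpublished manuscript*

Dual barrier-projection methods that move prescribed fractions of the way to the boundary are considered. For a transformation of logarithmic type, and fractions tending to one not too rapidly, convergence to a strictly complementary optimal pair is proved from any interior point of any solvable linear programming problem with non-zero objective. Every vanishing slack tends to zero Q-superlinearly, and non-degeneracy is not assumed. The exponent in the estimate of this componentwise rate is shown to be best possible among transformations that are the same in all components and satisfy a mild regularity condition.

## INTRODUCTION

Evtushenko and Zhadan [1] obtained a family of dual methods for linear programming by representing each slack $v$ as the value of a surjective transformation. The transformation enters the methods through a scaling function $\theta(v)$. For $\theta(v)=v$ they proved linear convergence, and for $\theta(v)=v^2$ they recovered the dual affine scaling method (ASM) [2, 3]. To obtain a faster rate they turned to a barrier-Newton method, whose convergence theorem is local and assumes non-degeneracy. This raises a question. *Can the choice of transformation alone make the barrier-projection method superlinear, and if so, how fast can it be?*

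Superlinear convergence requires steps that cover a fraction $\gamma$ of the distance to the boundary with $\gamma$ close to one. Such steps are unsafe for the ASM. It converges on degenerate problems for $\gamma\le 2/3$ [4], but for larger $\gamma$ the multipliers need not converge [5], and for $\gamma=0.999$ the limit can be non-optimal [6].

The closest positive results are those of Tsuchiya and Monteiro [7] and, for power scalings, Saigal [8]. They obtain two-step superlinear convergence by adaptively interleaving long steps with shorter corrective ones. Zorkal'tsev [9] identified superlinear methods, under non-degeneracy, in a family whose weights may involve multipliers from earlier iterations. Primal-dual path-following methods converge quadratically without non-degeneracy [10], but they maintain a second sequence of variables and take centring steps.

We show that the answer is positive for $\theta(v)=v/\ln(1+1/v)$. One may simply take $\gamma_k=1-2^{-k-1}$ on every problem, and each vanishing slack is then multiplied by $O(1/k)$ at step $k$. No corrective steps, stored multipliers or non-degeneracy assumptions are needed. We know of no earlier method of affine scaling type with these properties. The reason is that the logarithms of the vanishing slacks become proportional to a primal solution, so the method acquires the primal-dual scaling by itself. All our estimates are asymptotic, and no polynomial bound is claimed.

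Section 1 describes the method and gives preliminary estimates. Global convergence is proved in Section 2 by an induction over the slacks in order of size. This result also covers every constant fraction $\gamma\in(0,1)$.

In Section 3 we prove superlinear convergence. If $\Delta_k$ is the error in the objective, suitable fractions multiply every vanishing slack by $O(\ln^{-\beta}(1/\Delta_k))$ at step $k$, for all $\beta<1$.

In Section 4 we show that no sufficiently regular $\theta$ achieves this componentwise estimate on all problems with $\beta>1$, whatever fractions are prescribed. For power functions $\theta$, even componentwise superlinear convergence fails.

## 1. THE METHOD AND PRELIMINARY ESTIMATES

We consider the pair of problems

$$\min\{c^\top x:\ Ax=b,\ x\ge 0_n\},\tag{1.1}$$

$$\max\{b^\top u:\ v(u)=c-A^\top u\ge 0_n\}.\tag{1.2}$$

The $m\times n$ matrix $A$ has rank $m$ and columns $a_i$, and $b\ne0_m$. We assume throughout that (1.2) has a solution and that $U_0=\{u: v(u)>0_n\}$ is non-empty. Superscripts denote components.

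Let $\theta$ be continuous on $[0,\infty)$ and positive on $(0,\infty)$, with $\theta(0)=0$. Let $M$ be a fixed symmetric non-negative definite $m\times m$ matrix. Starting from $u_0\in U_0$, put $v_k=v(u_k)$, $G_k=\operatorname{diag}(\theta(v_k^i))$ and

$$p_k=(M+AG_k^{-1}A^\top)^{-1}b,\qquad x_k=G_k^{-1}A^\top p_k,\qquad u_{k+1}=u_k+\alpha_kp_k.\tag{1.3}$$

The choices

$$M=0,\qquad M=I_m,\qquad M=I_m+AA^\top\tag{1.4}$$

give the discrete versions of the three interior methods (2.9), (1.26) and (2.23) of [1].

Write $\omega(v)=v/\theta(v)$ and $\omega_k^i=\omega(v_k^i)$. Given fractions $\gamma_k\in(0,1)$, we choose the step as in [1, (3.13)]:

$$\alpha_k=\gamma_k/\mu_k,\qquad \mu_k=\max_i\,x_k^i/\omega_k^i.\tag{1.5}$$

The slacks then change according to

$$v_{k+1}^i=r_k^iv_k^i,\qquad r_k^i=1-\alpha_kx_k^i/\omega_k^i\ge 1-\gamma_k.\tag{1.6}$$

Here $\mu_k>0$, since otherwise $A^\top p_k\le0_n$ and $b^\top p_k>0$, and (1.2) would be unbounded. An index attaining the maximum in (1.5) is said to *block* step $k$. Put

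$$\lambda_k=-\ln(1-\gamma_k),\qquad \Lambda_k=\lambda_0+\dots+\lambda_{k-1}.$$

**Condition 1.** *$\omega(v)=\ln(1/v)+O(1)$ as $v\to+0$.*

**Condition 2.** *$\inf_k\gamma_k>0$ and $\lambda_k/\Lambda_k\to0$.*

Condition 1 holds for

$$\theta(v)=\frac{v}{\ln(1+1/v)}.\tag{1.7}$$

This function arises from a transformation of the kind used in [1]. Indeed, let $\psi(v)=\int_0^v\theta(s)^{-1/2}ds$. Then $\varphi(w)=\psi^{-1}(|w|)$ is a continuously differentiable mapping of $\mathbb R$ onto $\mathbb R_+$, and $\dot\varphi^2=\theta(\varphi)$.

Condition 2 holds for every constant fraction, and for $\gamma_k=1-\exp(-(k+1)^a)$ with any $a>0$. It implies $\max_{j\le k}\lambda_j=o(\Lambda_k)$.

Below, $C$ denotes various positive constants independent of $k$. They may depend on the problem, the method and $u_0$. We write $f_k\asymp g_k$ if $C^{-1}g_k\le f_k\le Cg_k$ for large $k$.

The first lemma is known. Its first estimate goes back to Dikin (see [11]) and its second to Tseng and Luo [12].

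**Lemma 1.** *For all $k$,*

$$\|G_k^{-1}A^\top(M+AG_k^{-1}A^\top)^{-1}\|\le C,\qquad \|p_k\|\le C\,b^\top p_k.$$

*In particular, the sequence $\{x_k\}$ is bounded.*

**Proof.** Put $B=[A\ \ M^{1/2}]$ and $D=\operatorname{diag}(G_k^{-1},I_m)$, so that $M+AG_k^{-1}A^\top=BDB^\top$. By Cramer's rule and the Cauchy–Binet formula, $DB^\top(BDB^\top)^{-1}y$ is a convex combination of the basic solutions of $Bz=y$. This gives the first estimate.

For a set $S$ of $m-1$ columns of $B$, define $q_S$ by $q_S^\top y=\det[B_S\ y]$. By the same formula, the adjugate of $BDB^\top$ is a non-negative combination of the matrices $q_Sq_S^\top$. Thus, with some $w_S\ge0$,

$$p_k=\sum_S w_S(q_S^\top b)q_S,\qquad b^\top p_k=\sum_S w_S(q_S^\top b)^2.$$

The second estimate follows with $C=\max\{\|q_S\|/|q_S^\top b|:\ q_S^\top b\neq0\}$. □

The values $b^\top u_k$ increase strictly and are bounded above. By Lemma 1, $u_k$ therefore converges to a feasible point $u_*$, not yet known to be optimal, and

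$$\Delta_k:=b^\top(u_*-u_k)\asymp\|u_k-u_*\|.\tag{1.8}$$

We put

$$J=\{i: v^i(u_*)=0\},\qquad \ell_k=\ln(1/\Delta_k),\qquad L_k^i=\ln(1/v_k^i).$$

For $i\in J$ we have

$$v_k^i=a_i^\top(u_*-u_k)\le C\Delta_k.\tag{1.9}$$

**Lemma 2.** *Let Conditions 1 and 2 hold. Then $J\neq\emptyset$, and for large $k$:*

*(a) $x_k^i=O(\Delta_k)$ for $i\notin J$, and $\sum_{i\in J}x_k^ia_i=b+O(\Delta_k)$;*

*(b) $\alpha_k\asymp\ell_k$, all the $r_k^i$ are bounded, and only indices in $J$ block;*

*(c) $\Delta_{k+1}\le(1-C^{-1})\Delta_k$.*

**Proof.** The numbers $x_k^i$ and $1/\omega_k^i$ are bounded, so $\alpha_k\ge C^{-1}$. Since $\alpha_kb^\top p_k\le\Delta_k$, Lemma 1 gives $p_k=O(\Delta_k)$. Now (a) follows from $x_k^i=a_i^\top p_k/\theta(v_k^i)$ and $Ax_k=b-Mp_k$. As $b\ne0_m$, the set $J$ is non-empty.

Multiplying the second relation in (a) by $u_*-u_k$, we obtain

$$\sum_{i\in J}x_k^iv_k^i=\Delta_k+O(\Delta_k^2).$$

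In view of (1.9) and the boundedness of $x_k$, there is an index $j=j(k)\in J$ with $x_k^j\asymp1$ and $v_k^j\asymp\Delta_k$. For it, $\omega_k^j=\ell_k+O(1)$. Also $\omega_k^i\ge\ell_k-C$ for all $i\in J$, while $x_k^i/\omega_k^i=O(\Delta_k)$ for $i\notin J$. Hence $\mu_k\asymp1/\ell_k$, and (b) follows. Finally,

$$\Delta_k-\Delta_{k+1}=\alpha_k\left(p_k^\top Mp_k+x_k^\top G_kx_k\right)\ge\alpha_kv_k^j(x_k^j)^2/\omega_k^j\ge C^{-1}\Delta_k.\qquad\square$$

**Lemma 3.** *Let Conditions 1 and 2 hold. Then, for $i\in J$,*

$$\omega_k^i\asymp L_k^i\asymp\ell_k\asymp\alpha_k\asymp\Lambda_k,\qquad |L_{k+1}^i-L_k^i|\le C\lambda_k.\tag{1.10}$$

**Proof.** The last estimate follows from $1-\gamma_k\le r_k^i\le C$ and $\inf\lambda_k>0$. By (1.6) and (1.9), $\ell_k-C\le L_k^i\le\Lambda_k+C$. It remains to show that $\Lambda_k\le C\ell_k$.

If $i$ blocks a sufficiently late step $j$, then $\omega_j^i=\alpha_jx_j^i/\gamma_j\le C\ell_j$, and so $L_j^i\le C\ell_j$. Such a step raises $L^i$ by $\lambda_j$, and any other step lowers it by at most $C$.

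Consider the last step before $k$ that $i$ blocks. By the preceding remarks, the sum of the $\lambda_j$ over the earlier steps blocked by $i$ is at most $C(\ell_k+k)$. Every step is blocked by some index, so

$$\Lambda_k\le C(\ell_k+k)+n\max_{j<k}\lambda_j.$$

The last term is $o(\Lambda_k)$, and $k\le C\ell_k$ by Lemma 2(c). □

## 2. GLOBAL CONVERGENCE

If the columns $a_i$, $i\in J$, are linearly independent, the convergence of $x_k$ follows from Lemma 2(a). Otherwise $x_k$ depends on the ratios of the vanishing slacks, and when $\gamma_k\to1$ these can change by unbounded factors in one step.

We overcome this by showing that certain weighted means of the components of $x_k$ are asymptotically monotone. Two familiar ideas are used. Selection raises mean fitness, as in replicator dynamics (see [13] for their connection with affine scaling). Also, vanishing perturbations cannot carry a Lyapunov function upwards through a non-critical value (cf. [14]).

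**Lemma 4.** *Let Conditions 1 and 2 hold. Then the sequence $\{x_k\}$ converges.*

**Proof.** By Lemma 2(a), we may restrict all $n$-dimensional vectors to the indices in $J$. Let $A_J$ be the corresponding submatrix of $A$. Every limit point $x$ of $\{x_k\}$ satisfies $A_Jx=b$.

At step $k$, arrange $J$ in order of decreasing $v_k^i$, breaking ties by index. For $1\le t\le|J|$, let $\nu_k(t)$ be the slack in position $t$, and let $R_k(t)$ be the set of indices in positions $t,\dots,|J|$. Let $\pi_k(t)$ be the probability vector that is proportional to $v_k$ on $R_k(t)$ and zero elsewhere. We prove by induction on $t$ that there is a number $\zeta_t$ for which

$$\sum_{i}\pi_k^i(t)\left(|x_k^i-\zeta_t|+|x_{k-1}^i-\zeta_t|\right)\to0.\tag{2.1}$$

The index in position $t$ has weight at least $1/n$. Thus (2.1) implies

$$x_k^i=\zeta_t+o(1),\quad x_{k-1}^i=\zeta_t+o(1)\quad\text{for the index } i \text{ in position } t \text{ at step } k.\tag{2.2}$$

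Once this is known for all $t$, the bounded sequence $\{x_k\}$ has finitely many limit points and $x_k-x_{k-1}\to0$. It therefore converges.

Fix $t$, and suppose that (2.1) holds for all earlier positions. For $t=1$ nothing is assumed. We omit the argument $t$.

Call a sequence of steps $k\to\infty$ *settled* if the orderings at steps $k$ and $k+1$ are each fixed along it, and the following limits exist:

$$x_k\to x,\quad x_{k+1}\to \hat x,\quad \pi_k\to\pi,\quad\pi_{k+1}\to\hat\pi,\quad \alpha_k/\ln(1/\nu_k)\to h.$$

Every infinite sequence of steps contains a settled one, and $0<h<\infty$ by (1.10). For a settled sequence, write $R=R_k$ and $\hat R=R_{k+1}$. Let $S$ and $\hat S$ be the supports of $\pi$ and $\hat\pi$.

*Step 1: two consequences of the constraints.* If $A_Jy=0$ and $y$ vanishes outside $R$, then $\sum_{i\in R}v_k^iy^i=0$ by (1.9). Hence $\pi^\top y=0$. The same holds for $\hat R$ and $\hat\pi$. By (2.2) for the earlier positions, $\hat x-x$ vanishes outside $\hat R$. Thus

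$$\hat\pi^\top \hat x=\hat\pi^\top x.\tag{2.3}$$

Call a number $\zeta$ *critical* if, for some settled sequence, $x^i=\zeta$ for all $i\in S$. There are only finitely many critical numbers. Indeed, the components of $x$ outside $R$ belong to $\{\zeta_1,\dots,\zeta_{t-1}\}$, so there are finitely many possibilities for $R$, $S$ and these components. If two settled sequences share these data, and have limits $x,\tilde x$ with critical numbers $\zeta,\tilde\zeta$, then $\zeta-\tilde\zeta=\pi^\top(x-\tilde x)=0$.

*Step 2: monotonicity.* We claim that for every settled sequence

$$\hat\pi^\top x\le\pi^\top x,\quad\text{with equality only if } x \text{ is constant on } S\cup \hat S.\tag{2.4}$$

Call the indices of $R\setminus \hat R$ *rising* and those of $\hat R\setminus R$ *falling*. Let $T$ consist of $S$, $\hat S$ and all rising and falling indices. We first verify that

$$L_k^i=\ln(1/\nu_k)+O(\lambda_k),\qquad i\in T.\tag{2.5}$$

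By (1.10), the logarithm of each slack changes by $O(\lambda_k)$ in one step, and hence so does $\ln\nu_k$. For $i\in S$ we have $v_k^i\asymp\nu_k$, and for $i\in \hat S$ we have $v_{k+1}^i\asymp\nu_{k+1}$. A rising index satisfies $v_k^i\le\nu_k$ and $v_{k+1}^i\ge\nu_{k+1}$, and a falling index satisfies the opposite inequalities. In each case (2.5) follows.

Since $\lambda_k=o(\Lambda_k)$, relations (2.5), (1.10) and Condition 1 give $\alpha_k/\omega_k^i\to h$ on $T$. Consequently,

$$r_k^i\to r^i:=1-hx^i\ge0,\qquad i\in T.$$

So we must show that $\sum\hat\pi^ir^i\ge\sum\pi^ir^i$, with equality only if $r$ is constant on $S\cup \hat S$. There are three cases.

(i) Let $r^i=0$ for all $i\in S$. The assertion then follows from $r\ge0$.

(ii) Let $r^l>0$ for some $l\in S$, and let $R=\hat R$. Then $\pi_{k+1}^i=\pi_k^ir_k^i/\sum_j\pi_k^jr_k^j$. As the $r_k^i$ are bounded, $\hat S\subseteq S$ and

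$$\sum_{i\in \hat S}\hat\pi^ir^i=\sum_{i\in S}\pi^i(r^i)^2\Big/\sum_{i\in S}\pi^ir^i.$$

The assertion follows from the Cauchy–Schwarz inequality and its equality case.

(iii) Let $r^l>0$ for some $l\in S$, and let $R\ne \hat R$, so that $t\ge2$. There is a rising index $j$ with $r^j>0$. If $l$ is rising, take $j=l$. Otherwise $l\in\hat R$, and any rising $j$ satisfies

$$v_{k+1}^j\ge v_{k+1}^l\ge C^{-1}\nu_k\ge C^{-1}v_k^j.$$

Now apply (2.2) to the earlier positions, at steps $k$ and $k+1$. It shows that the values of $x$ on each of the sets $J\setminus R$ and $J\setminus \hat R$ are $\zeta_1,\dots,\zeta_{t-1}$, counted with multiplicity. Hence there is a falling index $i$ with $x^i=x^j$, and so $r_k^j/r_k^i\to1$. We have

$$v_k^i\ge\nu_k(t-1)\ge\nu_k(t)\ge v_k^j,\qquad r_k^jv_k^j\ge\nu_{k+1}(t-1)\ge\nu_{k+1}(t)\ge r_k^iv_k^i.$$

It follows that $\nu(t-1)/\nu(t)\le r_k^j/r_k^i$ at both steps $k$ and $k+1$. Therefore $\pi(t)\le C\pi(t-1)$ componentwise at both steps. By (2.1) for position $t-1$, all the components of $x$ on $S\cup \hat S$ equal $\zeta_{t-1}$. This proves (2.4).

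*Step 3: completion of the induction.* Put $g_k=\pi_k^\top x_k$. Along a settled sequence, $g_k\to\pi^\top x$, and $g_{k+1}\to\hat\pi^\top x$ by (2.3).

Suppose that $\{g_k\}$ does not converge. Choose a non-critical $\zeta$ strictly between its lower and upper limits. There are infinitely many steps with $g_k\le\zeta<g_{k+1}$. For a settled sequence of such steps, $\pi^\top x\le\zeta\le\hat\pi^\top x$. By (2.4), $x$ equals $\zeta$ on $S$, so $\zeta$ is critical. This is a contradiction.

Thus $g_k$ has a limit $\zeta_t$. Equality holds in (2.4) for every settled sequence, and so $x$ equals $\zeta_t$ on $S\cup \hat S$. Since every infinite sequence of steps contains a settled one, (2.1) follows. □

**Theorem 1.** *Let Conditions 1 and 2 hold. Then for any $u_0\in U_0$ the sequences $\{x_k\}$ and $\{u_k\}$ generated by (1.3), (1.5) converge to solutions $x_*$ and $u_*$ of (1.1) and (1.2). These solutions are strictly complementary, that is, $x_*+v(u_*)>0_n$. Moreover, $\ln(1/\Delta_k)\asymp\Lambda_k$.*

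**Proof.** By Lemmas 2 and 4, $x_k\to x_*$, where $Ax_*=b$ and $x_*^i=0$ for $i\notin J$. Suppose that $x_*^i\le0$ for some $i\in J$. Since $\alpha_k/\omega_k^i$ is bounded, $r_k^i\ge1-o(1)$, and so $\limsup L_k^i/k\le0$. This contradicts $L_k^i\asymp\Lambda_k\ge C^{-1}k$.

Hence $x_*^i>0$ for all $i\in J$. The two limits are feasible and strictly complementary, and therefore optimal. The last assertion is contained in (1.10). □

## 3. THE RATE OF CONVERGENCE

We measure the progress of a step by the slowest of the vanishing slacks:

$$\rho_k=\max_{i\in J}\ v_{k+1}^i/v_k^i.$$

Since $\Delta_k=\sum_{i\in J}x_*^iv_k^i$, we obtain, using (1.8),

$$\Delta_{k+1}\le\rho_k\Delta_k,\qquad\|u_{k+1}-u_*\|\le C\rho_k\|u_k-u_*\|.$$

Thus $\rho_k\to0$ implies Q-superlinear convergence of both the objective values and the iterates.

**Theorem 2.** *Let Conditions 1 and 2 hold, and let $\gamma_k\to1$. Then for any $u_0\in U_0$:*

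*(a) $\ln v_k^i/\ln v_k^j\to x_*^i/x_*^j$ for $i,j\in J$;*

*(b) $\rho_k\to0$;*

*(c) $x_*$ is the unique solution of (1.1) whose components in $J$, arranged in increasing order, form the lexicographically largest vector. In particular, $x_*$ does not depend on $u_0$, $M$ or the fractions.*

**Proof.** For $i\in J$ and large $k$, put

$$s_k^i=\omega_k^i/x_k^i,\qquad y_k^i=L_k^i/x_*^i,\qquad\tau_k=\min_{i\in J}y_k^i.$$

All these quantities are of order $\Lambda_k$, and $s_k^i/y_k^i\to1$. By (1.5) and (1.6),

$$r_k^i=1-\gamma_k\,\frac{\min_{j\in J}s_k^j}{s_k^i}<1.\tag{3.1}$$

Hence $y_k^i$ and $\tau_k$ eventually increase, and $y_{k+1}^i-y_k^i\le C\lambda_k$.

Fix $\eta>0$. If $j$ is large and $y_j^i\ge(1+\eta)\tau_j$, then (3.1) bounds $r_j^i$ away from zero. In that case $y_{j+1}^i-y_j^i\le C_\eta$. Count from the last step $j\le k$ with $y_j^i<(1+\eta)\tau_j$, or from a fixed large step if there is none. This gives

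$$y_k^i\le(1+\eta)\tau_k+C\max_{j\le k}\lambda_j+C_\eta k.$$

The last two terms are $o(\Lambda_k)$, by Condition 2 and because $\lambda_k\to\infty$. Therefore $y_k^i/\tau_k\to1$. This proves (a), and (b) follows from (3.1).

By strict complementarity, $J$ is the union of the supports of the solutions of (1.1). Let $x\neq x_*$ be a solution, and put $R=\{i:x^i\ne x_*^i\}\subseteq J$ and $\zeta=\min_{i\in R}x_*^i$. By (1.9),

$$\sum_{i\in R}v_k^i(x^i-x_*^i)=0.$$

By (a), the slacks with $x_*^i>\zeta$ are negligible compared with those with $x_*^i=\zeta$. Hence $x^i<x_*^i=\zeta$ for some $i\in R$. All components of $x_*$ smaller than $\zeta$ are shared by $x$, and (c) follows. □

The point in (c) is the centroid familiar from the exponential penalty method [15], and the last argument is that of Kohlberg's criterion for the nucleolus [16]. To estimate $\rho_k$ we need the rate at which this point is approached.

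**Lemma 5.** *Under the assumptions of Theorem 2, $\|x_k-x_*\|=O(1/\Lambda_k)$.*

**Proof.** Fix a large $k$ and omit it from the notation. Relabel the indices so that $J=\{1,\dots,N\}$ and $v^1\ge\dots\ge v^N$. Put $f_0=0$ and $f_t=x_*^t/\omega^t$. For $t\ge2$, put $\delta_t=L^t-L^{t-1}\ge0$. Then

$$|f_t-f_{t-1}|\le C(1+\delta_t)/\Lambda^2,\qquad t\ge2.\tag{3.2}$$

If $x_*^t=x_*^{t-1}$, this follows from Condition 1. Otherwise $\delta_t\ge C^{-1}\Lambda$ by Theorem 2(a), and it follows because $f_t$ and $f_{t-1}$ are $O(1/\Lambda)$.

By (1.9), the system $a_i^\top d=v^i$, $t\le i\le N$, is consistent. Its solution $d_t$ of least norm satisfies $\|d_t\|\le Cv^t$. Put

$$d=\sum_{t=1}^N(f_t-f_{t-1})d_t,\qquad\tilde x=G^{-1}A^\top d.$$

Let $i\in J$. The terms with $t\le i$ contribute $f_iv^i=\theta(v^i)x_*^i$ to $a_i^\top d$. For $t>i$ we have $v^t\le v^ie^{-\delta_t}$. Thus, by (3.2),

$$|\tilde x^i-x_*^i|\le C\omega^i\sum_{t>i}(1+\delta_t)e^{-\delta_t}/\Lambda^2\le C/\Lambda.$$

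Also $d=O(\Delta)=O(1/\Lambda)$, so the same estimate holds for $i\notin J$. Consequently,

$$(M+AG^{-1}A^\top)(d-p)=Md+A(\tilde x-x_*)=O(1/\Lambda).$$

The first estimate of Lemma 1 now gives $\tilde x-x=O(1/\Lambda)$. □

**Theorem 3.** *Let Conditions 1 and 2 hold, let the fractions $\gamma_k$ be non-decreasing, and let $\lambda_k/\ln k\to\infty$. Then for any $u_0\in U_0$,*

$$\rho_k=O(\lambda_k/\Lambda_k).$$

**Proof.** We keep the notation of Theorem 2 and put $z_k^i=y_k^i-\tau_k$. By Lemma 5 and Condition 1, $s_k^i=y_k^i+O(1)$. Hence a blocking index has $z_k^i\le C$, and (3.1) becomes

$$r_k^i=e^{-\lambda_k}+\gamma_k\,\frac{z_k^i+O(1)}{s_k^i}.\tag{3.3}$$

Let $k$ be large. Among the steps $k,\dots,k+n$, two steps $j<j'$ are blocked by the same index $l$. Therefore

$$\tau_{k+n}\ge\tau_{j'}\ge y_{j'}^l-C\ge y_j^l+\lambda_j/x_*^l-C\ge\tau_k+C^{-1}\lambda_k.\tag{3.4}$$

Fix $i\in J$, and suppose first that $z_j^i\ge\lambda_j$ for all $k\le j<k+n$. Since $\Lambda_j\le j\lambda_j$, relation (3.3) gives $r_j^i\ge1/(Cj)$ at these steps. Thus $y_{k+n}^i-y_k^i\le C\ln k=o(\lambda_k)$, and $z_{k+n}^i\le z_k^i$ by (3.4).

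If instead $z_j^i<\lambda_j$ at one of these steps, then $z_{k+n}^i\le C\lambda_{k+n}$, because each of the steps raises $z^i$ by at most $C\lambda_{k+n}$. In both cases,

$$z_{k+n}^i\le\max\{z_k^i,\ C\lambda_{k+n}\}.$$

By induction, $z_k^i=O(\lambda_k)$. It remains to substitute this into (3.3) and note that $e^{-\lambda_k}\le1/k\le\lambda_k/\Lambda_k$ for large $k$. □

**Corollary 1.** *For the function (1.7) and $\gamma_k=1-2^{-k-1}$,*

$$\rho_k=O(1/k),\qquad\ln(1/\Delta_k)\asymp k^2,\qquad\|x_k-x_*\|=O(1/k^2).$$

**Corollary 2.** *For the function (1.7) and $\gamma_k=1-\exp(-\ln^2(k+2))$, we have $\rho_k=O(\ell_k^{-1}\ln^2\ell_k)$. In particular,*

$$\Delta_k\to0,\qquad\rho_k=O\big(\ln^{-\beta}(1/\Delta_k)\big)\tag{3.5}$$

*for every $\beta<1$.*

## 4. LOWER BOUNDS FOR OTHER TRANSFORMATIONS

We now drop Conditions 1 and 2. The fractions $\gamma_k\in(0,1)$ form an arbitrary sequence, fixed independently of the starting point. We assume that $\theta$ is continuously differentiable on $(0,\infty)$, and put

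$$\kappa(v)=\frac{v\dot\theta(v)}{\theta(v)}-1=-\frac{d\ln\omega(v)}{d\ln v}.$$

For $\theta(v)=v^a$ we have $\kappa=a-1$, and for (1.7) we have $\kappa(v)\ln(1/v)\to1$ as $v\to+0$.

Two test problems suffice:

$$\max\{u^1+\xi u^2:\ u^1\le0,\ u^2\le0\},\qquad\xi=1\ \text{ or }\ \xi=2.\tag{4.1}$$

Here $A=I_2$ and $v=-u$. The quantities $\Delta_k$, $\ell_k$ and $\rho_k$ refer to the solution $u_*=0_2$, so that $J=\{1,2\}$. For $M=0$ we have $x_k=[1,\xi]^\top$, and both slacks decrease at every step.

**Lemma 6.** *Let $M=0$, $\xi=1$ and $\kappa>0$ on an interval $(0,\bar v)$. Put $\nu_k=\max\{v_k^1,v_k^2\}$ and*

$$\eta_k=\min\Big\{1,\ \min_{\nu_k/e\le v\le\nu_k}\kappa(v)\Big\}.$$

*Then for almost every $v_0\in(0,\bar v)\times(0,\bar v)$ we have $\rho_k>\eta_k/10$ for infinitely many $k$.*

**Proof.** The function $\omega$ decreases strictly on $(0,\bar v)$, so the larger slack blocks. For $v^1>v^2$, step $k$ is the mapping

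$$[v^1,v^2]\mapsto\big[(1-\gamma_k)v^1,\ \ v^2-\gamma_k\omega(v^1)\theta(v^2)\big].$$

Its Jacobian $(1-\gamma_k)(1-\gamma_k\omega(v^1)\dot\theta(v^2))$ vanishes for at most one $v^1$ for each $v^2$. The case $v^1<v^2$ is symmetric. Thus each step is a local diffeomorphism almost everywhere, and inverse images of null sets are null. For almost every $v_0$, therefore, $\delta_k=|\ln(v_k^1/v_k^2)|$ is positive for all $k$.

The smaller slack is multiplied by $\rho_k=1-\gamma_k\omega(\nu_k)/\omega(\nu_ke^{-\delta_k})$, and the larger by $1-\gamma_k$. Since $1-e^{-s}\ge s/2$ on $[0,1]$, we obtain

$$\rho_k-(1-\gamma_k)\ge\tfrac12\gamma_k\eta_k\min\{\delta_k,1\},\qquad\delta_{k+1}=\Big|\ln\frac{\rho_k}{1-\gamma_k}-\delta_k\Big|.\tag{4.2}$$

Suppose that $\rho_k\le\eta_k/10$ for all large $k$. Then $\gamma_k\ge0.9$, and the first relation in (4.2) gives

$$0<(1-\gamma_k)/\rho_k\le1-4\min\{\delta_k,1\}.$$

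Hence $\delta_k<1/4$, and the second relation gives $\delta_{k+1}\ge3\delta_k$. These inequalities cannot both hold for all large $k$ when $\delta_k>0$. □

**Theorem 4.** *Let $M$ be one of the matrices (1.4), let $\theta$ be continuously differentiable on $(0,\infty)$, and let the fractions $\gamma_k$ be prescribed arbitrarily. In each case below, the conclusion holds for at least one of the problems (4.1), on a set of starting points of positive measure. All limits in $v$ are taken as $v\to+0$.*

*(a) If $\theta(v)/v$ has a finite positive limit, or $\kappa(v)$ has a non-zero limit (possibly infinite), then $\rho_k\not\to0$.*

*(b) If $\beta>1$ and $\kappa(v)\ln^\beta(1/v)$ has a limit (possibly infinite), then (3.5) fails.*

*(c) If Condition 1 holds, $\kappa(v)\ln(1/v)\to1$ and $\liminf\lambda_k/\Lambda_k>0$, then $\rho_k\not\to0$.*

**Proof.** On (4.1) we have $M=\sigma I_2$ with $\sigma\in\{0,1,2\}$. The iterates $u_k$ coincide with those for $M=0$ and $\tilde\theta=\theta/(1+\sigma\theta)$, for which

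$$\tilde\omega=\omega+\sigma v,\qquad\tilde\kappa=(\kappa-\sigma\theta)/(1+\sigma\theta).$$

This replacement preserves each hypothesis. For (b), note that $\theta(v)=O(v)$ unless the limit is $-\infty$, in which case it remains $-\infty$. We may thus take $M=0$.

We first consider two situations with $\xi=2$.

(i) Let $\kappa\le0$ on $(0,\bar v)$, so that $\omega$ is non-decreasing there. Start with $v_0^2<v_0^1<\bar v$. The second index blocks, the order of the slacks is preserved, and

$$r_k^1=1-\gamma_k\,\omega(v_k^2)/(2\omega(v_k^1))\ge1/2\qquad\text{for all } k.$$

(ii) Let $\omega$ have a finite positive limit. Choose $\bar v$ so that the ratio of any two values of $\omega$ on $(0,\bar v)$ is at most $4/3$, and start with both slacks below $\bar v$. The second index again blocks, and $r_k^1\ge1/3$ for all $k$.

In case (a), either one of these situations occurs or $\kappa$ is bounded below by a positive constant near zero. In the latter event Lemma 6 gives $\limsup\rho_k>0$.

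In case (b), the limit $-\infty$ leads to (i). A finite limit makes $\kappa(v)/v$ integrable at zero, since $\beta>1$, and leads to (ii). If the limit is $+\infty$ and $\Delta_k\to0$, then $\eta_k\ell_k^\beta\to\infty$. By Lemma 6, $\rho_k\ell_k^\beta$ is then unbounded.

In case (c), take $\xi=1$ and a starting point for which the conclusion of Lemma 6 holds. Suppose that $\rho_k\to0$. Then $\Delta_k\to0$ and $\omega(v_k^1)/\omega(v_k^2)\to1$, so $\delta_k=o(\ell_k)$ by Condition 1. Also $\ell_k\le\ell_{k+1}\le\Lambda_{k+1}+C=O(\lambda_k)$. By (4.2),

$$\ln\rho_k+\lambda_k\le\delta_k+\delta_{k+1}=o(\lambda_k).$$

Thus $\rho_k\le e^{-\lambda_k/2}=o(1/\ell_k)$ for large $k$. But $\eta_k\ell_k\to1$, which contradicts Lemma 6. □

Part (a) covers every power $\theta(v)=v^a$, $a>0$, and every function with $0<\dot\theta(0)<\infty$. In particular, it covers both of the transformations given as examples in [1].

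The limit in part (b) exists for every $\theta$ built from $v$ and constants by finitely many arithmetic operations, exponentials and logarithms [17]. Together with Corollary 2, this shows that $\beta=1$ is the critical exponent in (3.5) for this class. We have not decided whether $\beta=1$ itself is attainable.

Part (c) shows that the growth restriction in Condition 2 is sharp in the following sense. Take the function (1.7), one of the matrices (1.4), and any fractions for which $\lambda_k/\Lambda_k$ has a limit. Then the method converges to a solution with $\rho_k\to0$, on all problems and from all interior points, if and only if $\gamma_k\to1$ and that limit is zero.

Theorem 4 concerns the componentwise ratio $\rho_k$, a function $\theta$ common to all components, and prescribed fractions. It makes no assertion about the possibly smaller ratio $\Delta_{k+1}/\Delta_k$, or about steps chosen adaptively as in [7, 8].
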